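\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Kres}{K_{\mathrm{res}}}
\newcommand{\DL}{\mathrm{DL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\per}{\operatorname{per}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Collapsed block models count short cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian block model chooses its own number of communities, and on real sparse networks that number grows with the network. We prove that short cycles force this growth, whatever communities are present. On every connected sparse network with non-vanishing clustering and a mild moment bound on the degrees, the conjugate posterior and the exact integrated classification likelihood return $\Theta(\sqrt{n/\log n})$ communities, and the minimum description length returns $\Theta(\sqrt n)$, with or without degree correction. The resolution limit, known as a ceiling, is therefore also a floor. We then find the exact law. If $T$ random triangles are added inside the classes of a sparse block model, with $(\log n)^{10}\le T=o(n)$, the posterior under Beta$(a,b)$ block priors has $(1+o(1))\sqrt{T/(a\log T)}$ communities. The true number of classes, the signal and the mean degree do not appear: the posterior number of communities gives a consistent estimate of the number of triangles. A prior with finer resolution does not help. With linearly many triangles, the posterior of the nested block model has at least of order $n/\log n$ communities.
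\end{abstract}

\section{Introduction}

The first thing read off a fitted stochastic block model is its number of communities. Across 572 real networks, Ghasemian, Hosseinmardi and Clauset \cite{GHC} found that this number grows roughly like the square root of the number of edges. In the experiments of Papamichalis and Ruane \cite{PR}, the collapsed models that infer it use every available label on the political blogs and on a co-purchase network. The square root is also the resolution limit of these methods, the largest number of communities they can separate. It is tempting to conclude that real networks have at least that many communities and that the methods err on the side of caution.

This paper shows that the same numbers are produced by short cycles alone. The mechanism is a count. Give one of $L$ new labels to all nodes of a small connected subgraph. The partition prior charges $\log L$ for each node, the likelihood repays $\log L$ for each edge, and the sum over the choice of label returns one more $\log L$. A tree breaks even, and every independent cycle earns $\log L$. Sparse block models are locally tree-like, so they sit exactly at the point of balance. A few added cycles push the number of communities up until the cost of the block parameters stops it.

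The question has been approached from three sides. Consistency theorems, most recently \cite{CLM}, assume that the network was drawn from a block model. The resolution limits of \cite{P13,PR} say when planted communities are merged, and do not say when others are invented. Wharrie, Azizi and Altmann \cite{WAA} observed in simulations that triangles produce about $\sqrt n$ communities, and Vazquez \cite{V26} showed that two communities beat one on a ring lattice. To our knowledge no earlier theorem determines the number of communities that these criteria select on a clustered network.

There are four results, summarised in Table~\ref{tab:summary}. First, Theorem~\ref{thm:floor} shows that any network of bounded degree with $T$ disjoint short cycles has at least of order $\sqrt{T/\log n}$ communities under the posterior. Second, Theorem~\ref{thm:clustered} shows that on connected sparse networks with non-vanishing clustering, the posterior, its mode and the minimum description length all sit within a constant factor of their resolution limits. These two theorems are deterministic and assume no generating model. Third, Theorem~\ref{thm:law} gives the posterior number of communities with its exact constant when triangles are added to a block model. It rests on a sharp bound for the probability that any block model with $k$ communities produces many scattered triangles (Proposition~\ref{prop:capacity}). Fourth, Theorem~\ref{thm:prior} shows that every prior able to resolve $L$ communities reports at least of order $L$ when the triangles have positive density.

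\begin{table}[ht]\centering\small
\caption{The number of communities that each criterion returns.}\label{tab:summary}
\begin{tabular}{llll}\toprule
Network & Criterion & Communities & Theorem\\\midrule
bounded degree, $T$ short cycles & flat posterior & $\Omega(\sqrt{T/\log n})$ & \ref{thm:floor}\\
connected, sparse, clustered & flat posterior and its mode & $\Theta(\sqrt{n/\log n})$ & \ref{thm:clustered}(a)\\
connected, sparse, clustered & description length & $\Theta(\sqrt n)$ & \ref{thm:clustered}(b)\\
block model, $T=o(n)$ triangles & flat posterior & $\sim\sqrt{T/(a\log T)}$ & \ref{thm:law}\\
block model, $\Theta(n)$ triangles & nested posterior & $\Omega(n/\log n)$ & \ref{thm:prior}\\\bottomrule
\end{tabular}
\end{table}

The results concern exact posteriors and exact optima, and no experiments are reported. All proofs are in the appendix.

\section{Related work}

The conjugate block model goes back to \cite{NS}. With an unknown number of communities it is the infinite relational model of \cite{Kemp}, and its log posterior is the exact integrated classification likelihood (ICL) of \cite{CL}. The microcanonical description length and its nested form are due to Peixoto \cite{P13,P14,P17}. Our starting point is \cite{PR}, which identifies the $n\log K$ cost of a labelling as the difference between a single partition and the sum over partitions, and derives the limit $\sqrt{n/\log n}$ by comparing a planted partition with its pairwise merger. The theorems below range over all partitions.

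That triadic closure creates apparent communities is well documented by simulation \cite{Bia,WAA,V25}, and \cite{P22} proposes a model that separates the two effects. The closest study is \cite{WAA}. It reports $\sqrt n$ communities for the description length and about linearly many for the nested model, but only above a critical clustering coefficient, about $0.15$ in its main example. Theorem~\ref{thm:clustered} proves the first scaling. It also shows that, under its hypotheses, the exact minimiser has no positive critical value as $n\to\infty$.

For mixture models with independent observations, the posterior number of components diverges under misspecification \cite{CCB}. Theorem~\ref{thm:law} is a network counterpart with an exact rate, under a perturbation of a vanishing fraction of the edges. Seshadhri et al.\ \cite{SSSG} proved that low-rank models cannot have many triangles on low-degree nodes, and Lemma~\ref{lem:rank} is a large-deviation form of their idea. In the other direction, triangle counts detect a growing number of planted communities \cite{CMSW}. The probability of many triangles in a sparse Erd\H{o}s--R\'enyi graph is computed in \cite{CHH,GHN}. Our proofs also use the random-cluster expansion \cite{FK}, Joyal's device of turning cycles into paths \cite{Joy}, and the permanent bound of Egorychev and Falikman \cite{Ego,Fal}.

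\section{Model and inference}

\subsection{Notation}
Let $A$ be a simple graph on $n$ nodes with $m$ edges and degrees $d_v$, and let $V(j)$ be the largest sum of degrees over sets of at most $j$ nodes. A partition $z$ is unlabelled and has $K=K(z)$ \emph{communities}, of sizes $n_r$. A \emph{block} is a pair $r\le s$ of communities, with $N_{rs}$ dyads and $e_{rs}$ edges. For ordered pairs put $E_{rs}=E_{sr}=e_{rs}$ if $r<s$ and $E_{rr}=2e_{rr}$, and let $E_r=\sum_sE_{rs}$. Disjoint subgraphs share no node. Euler's number is $\ee$. The positive constants $c,C$ may change from line to line and do not depend on $n$.

\subsection{The flat evidence}
Every block has an independent Beta$(a,b)$ tie probability, with $a,b>0$ fixed. As in \cite{PR}, the resulting marginal likelihood is called the \emph{flat evidence}. We write
\[
p(A\mid z)=\prod_{r\le s}\frac{\mathrm B(a+e_{rs},\,b+N_{rs}-e_{rs})}{\mathrm B(a,b)},\qquad
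w(z)=p(z)\,p(A\mid z),\qquad M(A)=\sum_zw(z).
\]
The posterior is $\Pi(z\mid A)=w(z)/M(A)$. The partition prior $p$ is any probability distribution with
\begin{equation}\label{eq:prior}
\Big|\log p(z)-\sum_rn_r\log\frac{n_r}n\Big|\le C\,K(z)\log n\qquad\text{for all }z.
\end{equation}
By Stirling's formula this covers the Chinese restaurant process, the Pitman--Yor process and mixtures of finite mixtures with a Poisson or geometric number of components. It also covers the Dirichlet--multinomial weights of the exact ICL, whose maximiser is thus a posterior mode. The number of labels is not capped.

\subsection{The description length}
The microcanonical description length of \cite{P17} is given by
\begin{equation}\label{eq:DL}
\ee^{-\DL(z)}=\frac{\prod_rn_r!}{n!\,n\binom{n-1}{K-1}}\ \binom{K(K+1)/2+m-1}{m}^{-1}\ \prod_{r<s}e_{rs}!\ \prod_r2^{e_{rr}}e_{rr}!\,R_r .
\end{equation}
In the homogeneous model $R_r=n_r^{-E_r}$. In the degree-corrected model $R_r$ is $\prod_{v\in r}d_v!/E_r!$ times a prior on the degrees in $r$. This may be the uniform or the histogram prior of \cite{P17}, or the partition-invariant prior of \cite{PR}.

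\section{Theory}

The first two subsections treat arbitrary networks. The last two treat a block model with added triangles, where the true number of communities is known.

\subsection{A floor on the number of communities}
\begin{theorem}[Cycle floor]\label{thm:floor}
There is $c>0$, depending only on the priors, with the following property. If $A$ has maximum degree at most $D$ and contains $T$ disjoint cycles of length at most $\ell$, then
\[
\Pi\Big(K\le c\,(\ee^2D)^{-\ell}\sqrt{T/\log n}\ \Big|\ A\Big)\le \ee^{-T}.
\]
\end{theorem}
The proof takes any partition with few communities and splits it along a random colouring of the cycles. This keeps whatever the partition had already explained, which is why true communities offer no protection. At bounded degree, $K$ diverges as soon as $T/\log n\to\infty$. Any network with polylogarithmic degrees can be given a diverging $K$ by adding polylogarithmically many edges, even a block model whose classes are exactly recoverable.

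\subsection{Clustered networks attain the resolution limit}
Fix $\delta,\gamma>0$, $D<\infty$ and $\ell\ge3$. Call $A$ \emph{sparse and clustered} if it is connected, $\sum_vd_v^{1+\delta}\le Dn$, and at least $\gamma n$ nodes lie on a cycle of length at most $\ell$. The moment condition admits power-law degrees with any exponent above two. The last condition holds whenever the average local clustering coefficient is at least $\gamma$, and it also holds for square lattices.

\begin{theorem}[The resolution limit is attained]\label{thm:clustered}
There are $0<c<C$, depending only on $(\delta,\gamma,D,\ell)$ and the priors, such that the following hold for all large $n$, uniformly over sparse and clustered $A$.
\begin{enumerate}
\item[(a)] Under the flat evidence, $c\sqrt{n/\log n}\le K\le C\sqrt{n/\log n}$ holds at every posterior mode and with posterior probability $1-o(1)$.
\item[(b)] Every minimiser of the description length, homogeneous or degree-corrected, satisfies $c\sqrt n\le K\le C\sqrt n$.
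\end{enumerate}
\end{theorem}
On such networks the order of the selected $K$ depends only on $n$ and the criterion. It is the same for a lattice, for a network with two communities and for a network with $n^{0.9}$ of them. Square-root growth across a corpus of clustered networks is therefore no evidence that their true numbers of communities grow.

Connectivity matters for the mode. A single partition does not collect the $\log L$ that comes from summing over labels, so it needs small subgraphs with two independent cycles. In a connected network, a positive density of short cycles supplies them.

\subsection{The exact law}\label{sec:law}
Fix $K^\star\ge1$, proportions $\pi_g>0$ and a symmetric non-negative matrix $\kappa$. Let $z^\star$ assign the nodes uniformly at random to $K^\star$ \emph{classes} of prescribed sizes $\nu_g=(\pi_g+o(1))n$. In $A_0$, nodes of classes $g$ and $g'$ are tied independently with probability $\kappa_{gg'}/n$. Given $z^\star$, and independently of $A_0$, let $H$ consist of $T_g$ uniformly random disjoint triangles inside each class $g$. The observed network is $A=A_0\cup H$, and $T=\sum_gT_g$.

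\begin{theorem}[The posterior counts the triangles]\label{thm:law}
Suppose that $\kappa_{gg}\pi_g\ge1$ for every $g$, and that $(\log n)^{10}\le T=o(n)$. Put
\[
K_T=\sqrt{\frac{T}{a\log T}} .
\]
Then for every $\eta>0$, under the flat evidence, $\E\,\Pi\big(|K/K_T-1|>\eta\mid A\big)\to0$.
\end{theorem}
Equivalently, $2aK^2\log K/T\to1$ for a posterior draw of $K$. The limit does not involve $K^\star$, $\kappa$ or the partition prior, and it is the same on both sides of the Kesten--Stigum threshold. The Jeffreys block prior reports $\sqrt2$ times as many communities as the uniform one.

A constant factor in $K$ changes the evidence only by $\ee^{O(T)}$, so the evidence has to be computed to within $\ee^{o(T)}$. Its logarithm has order $n\log n$, and the comparison must cover every way of fitting the network, assortative or not. The next proposition is the upper half of the computation. Call a graph \emph{$(\delta,\gamma)$-thin} if every set $U$ of at most $\gamma n$ nodes spans at most $|U|+\delta(|U|+T)$ edges. The network $A$ is thin with high probability.

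\begin{proposition}[Triangle capacity]\label{prop:capacity}
Let $T\to\infty$ with $T=o(n)$. For all $C_0,\varepsilon>0$ there is $\delta>0$ such that the following holds for every $\gamma>0$ and all large $n$. Let $G$ be drawn from any block model with at most $n$ nodes, at most $k$ communities and tie probabilities in $(0,1)$, where $T^{1/3}\le k\le T^{2/3}$. The probability that $G$ is $(\delta,\gamma)$-thin and contains $T$ disjoint triangles with degree sum at most $C_0T$ is at most
\[
\ee^{\varepsilon T}\,\frac{(k/6)^T}{T!}.
\]
\end{proposition}
The constant $1/6$ is the mean number of triangles in a critical Erd\H{o}s--R\'enyi graph. No arrangement of $k$ communities does better than making each of them critical, and a random-cluster construction shows that the posterior achieves this. The blocks between these communities cost $\frac a2k^2\log T$. Maximising $T\log k-\frac a2k^2\log T$ gives $k=K_T$.

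\subsection{Priors with finer resolution}
The usual remedy for the resolution limit is a prior that describes the block matrix more cheaply. To cover all such priors, let a \emph{Bayesian block model} be any probability distribution $M(A,z)$ that depends on $A$ only through the block edge counts of $z$. Let $m_{\mathrm{in}}=\sum_re_{rr}$. Say that $M$ \emph{resolves} $L=L_n$ communities if for every $C_0$ there is $C$ such that
\begin{equation}\label{eq:resolve}
M(A,z)\ge \ee^{-Cn}\,L^{m_{\mathrm{in}}-n}\,n^{-m}
\end{equation}
whenever $m\le C_0n$ and $z$ has $L$ communities with sizes in $[n/(2L),\,2n/L]$. Up to $\ee^{O(n)}$, the right side is the joint probability of $(A,z)$ under a planted partition with $L$ communities and constant within and between degrees. So \eqref{eq:resolve} asks that $M$ encode such a partition with a bounded overhead per node.

\begin{theorem}[Resolution forces over-splitting]\label{thm:prior}
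\leavevmode
\begin{enumerate}
\item[(a)] Let $A$ be as in Section~\ref{sec:law} with $\liminf T/n>0$. If $M$ resolves $L\le n/\log n$ communities, there is $c>0$ such that its posterior satisfies $\E\,\Pi(K\le cL\mid A)\to0$.
\item[(b)] The homogeneous nested model of \cite{P17}, with a geometric prior on $m$, resolves $L$ communities when $L$ is the largest power of two not exceeding $n/\log n$.
\end{enumerate}
\end{theorem}
On an Erd\H{o}s--R\'enyi network with an arbitrarily small positive density of added triangles, the nested posterior therefore has $\Omega(n/\log n)$ communities.

\section{Discussion}

A block model has one way to explain a short cycle, which is to spend communities on it. The theorems say how many it spends. Before interpreting a fitted $K$, an analyst should compare it with the value that the same criterion returns on networks with the same density of short cycles and no communities.

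The results have four limits. First, they are asymptotic. The constants in Theorems~\ref{thm:floor} and~\ref{thm:clustered} can be very small when clustering is weak, so they are compatible with the finite-size transition of \cite{WAA}, and a sampler need not find the partitions that dominate. Second, the exact constant is proved only for the flat posterior, with $o(n)$ triangles placed inside classes. Third, the description length is treated through its minimiser, and the nested model only through its homogeneous posterior on the random model. Fourth, the theorems concern the number of communities. The fitted partition may still carry information about the true classes.

Two questions remain open: the smallest $T$ that moves the posterior mode, and whether a model with an explicit closure mechanism, such as that of \cite{P22}, estimates $K^\star$ consistently.

\appendix
\numberwithin{equation}{section}
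\section{Supplementary results and proofs}

\subsection{Four lemmas on the evidence}
The \emph{score} of a partition is its Poisson profile log-likelihood, up to a constant, minus its label entropy:
\[
S(z)=\frac12\sum_{r,s}E_{rs}\log\frac{E_{rs}}{n_rn_s}+\sum_rn_r\log\frac{n_r}n .
\]
By Stirling's formula, for a block with $e$ edges among $N$ dyads,
\begin{equation}\label{eq:stirling}
\frac{\text{evidence}}{\text{maximised likelihood}}\asymp\frac{(e+1)^{a-1/2}(N-e+1)^{b-1/2}}{(N+1)^{a+b-1/2}} .
\end{equation}
The left side always lies in $[n^{-C},1]$, and it is at most $C((e+1)/N)^a$ when $e\le N/2$.

\begin{lemma}[Evidence and score]\label{lem:score}
The maximised Bernoulli log-likelihood plus $\sum_rn_r\log(n_r/n)$ equals $S(z)-m+J(z)+\xi(z)$, where $0\le J\le m$, $J$ does not decrease under refinement, and $0\le\xi\le V(K)$. It differs from $\log w(z)$ by $O(K^2\log n)$.
\end{lemma}
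\begin{proof}
The function $\varphi(x)=x+(1-x)\log(1-x)$ is convex, and $0\le\varphi(x)\le x$. A block has maximised log-likelihood $e\log(e/N)-e+N\varphi(e/N)$. This gives the identity with $J=\sum N_{rs}\varphi(e_{rs}/N_{rs})$, the family gap of \cite{PR}, and
\[
\xi=\sum_{n_r\ge2}e_{rr}\log\frac{n_r}{n_r-1}\le\sum_r\frac{E_r}{n_r}\le V(K).
\]
Monotonicity of $J$ is Jensen's inequality. The last claim follows from \eqref{eq:prior} and \eqref{eq:stirling}.
\end{proof}

\begin{lemma}[Splitting]\label{lem:split}
Let $H\subseteq A$ have $u$ nodes, $h$ edges, minimum degree at least two and components of at most $\ell$ nodes. Let $y$ give the components independent uniform colours in $\{1,\dots,L\}$, and give colour $0$ to all other nodes. Let $z^y$ be the common refinement of $z$ and $y$. If $V(u)\le Du$ and $\ell L\,V(K(z))\le Du$, then
\[
\E\,S(z^y)-S(z)\ge(h-u)\log L-h\log(\ee^2D).
\]
\end{lemma}
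\begin{proof}
Community $r$ contains $u_r$ nodes of $H$ and $n_{ri}$ nodes of colour $i$. Let $t_{rs}$ be the analogue of $E_{rs}$ for $H$, and put $\omega_{rs}=\sum_{i\ge1}n_{ri}n_{si}/(n_rn_s)$.

Refinement raises $E_{rs}\log(E_{rs}/n_rn_s)$ by $E_{rs}\mathrm{KL}(\mu\|\mu')$, where $\mu$ is the law of the two colours on an edge from $r$ to $s$, and $\mu'(i,j)=n_{ri}n_{sj}/(n_rn_s)$. The event $\{i=j\ge1\}$ has $\mu$-probability at least $t_{rs}/E_{rs}$ and $\mu'$-probability $\omega_{rs}$. Apply $\mathrm{KL}(\mu\|\mu')\ge\mu(f)-\log\mu'(\ee^f)$, with $f$ equal to $\log(1+x)$ on this event and $0$ elsewhere. The rise is at least $t_{rs}\log x-E_{rs}\omega_{rs}x$ for every $x>0$, hence at least
\[
t_{rs}\log\frac{t_{rs}}{E_{rs}\omega_{rs}}-t_{rs}.
\]
Nodes in different components share a colour with probability $1/L$, so $\E\omega_{rs}\le u_s(u_r/L+\ell)/(n_rn_s)$. By Jensen's inequality the expected rise of the first term of $S$ is at least
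\[
\frac12\sum_{r,s}t_{rs}\log\frac{t_{rs}\,n_r}{E_{rs}(u_r/L+\ell)}+\frac12\sum_{r,s}t_{rs}\log\frac{n_s}{u_s}-h .
\]
Now $\sum_r(E_r/n_r)(u_r/L+\ell)\le V(u)/L+\ell V(K)\le2Dh/L$, because $u\le h$. So the log-sum inequality bounds the first term below by $h\log(L/D)$. The second is at least $\sum_su_s\log(n_s/u_s)$, because $\sum_rt_{rs}\ge2u_s$. The label term of $S$ falls by at most $\sum_su_s\log(\ee Ln_s/u_s)$. The total is at least $h\log(L/D)-h-u\log(\ee L)$, and $u\le h$ finishes the proof.
\end{proof}

A partition arises as $z^y$ from at most $(k(L+1))^{k(L+1)}$ pairs $(z,y)$ with $K(z)\le k$, since it is enough to name the parent and the colour of each of its communities.

\begin{lemma}[Merging]\label{lem:merge}
Suppose that $A$ has no isolated node and that each community of $\bar z$ is a union of at most $L$ communities of $z$. Then $S(z)-S(\bar z)\le(2m-n)\log L+\sum_vd_v\log d_v+n$.
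\end{lemma}
\begin{proof}
Let $f_v$ be the factor by which the community of $v$ grows, so that $\sum_vf_v\le nL$. Merging does not decrease $\sum E_{rs}\log E_{rs}$, hence $S(z)-S(\bar z)\le\sum_v(d_v-1)\log f_v$. Apply $x\log f\le x\log L+x\log x+f/L$ with $x=d_v-1$.
\end{proof}

\begin{lemma}[Small communities]\label{lem:small}
Let $z$ have at most $k$ communities, exactly $j\ge2$ of which have at most $s$ nodes, and let $z^\circ$ merge these $j$. Then $w(z)/w(z^\circ)$, and the posterior probability of the set of all such $z$, are both at most
\[
\exp\{-cj^2+C(V(js)+js+k)\log n\}.
\]
\end{lemma}
\begin{proof}
At least $\binom j2-V(js)$ blocks between the small communities are empty, and each has evidence at most $b/(a+b)$. All block evidences are at most $1$. In $z^\circ$, at most $k$ blocks involve the merged community. They hold at most $V(js)$ edges, and a block with $e$ edges has evidence at least $n^{-C(e+1)}$. The other blocks are unchanged, and $p(z)/p(z^\circ)\le n^{Ck}$ by \eqref{eq:prior}. Finally, each $z^\circ$ comes from at most $n^{js+1}$ partitions $z$.
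\end{proof}

\subsection{Proof of Theorem~\ref{thm:floor}}
Let $H$ be the union of the cycles, so that $T\le u=h\le\ell T$. Put $L=\lceil\ee^2(\ee^2D)^\ell\rceil$. Let $k$ be the integer part of the bound in the theorem; we may assume $k\ge1$. Then $(kL)^2\log n\le Cc^2T$. For small $c$ we have $\ell LV(k)\le D(kL)^2\le Du$, so Lemma~\ref{lem:split} applies whenever $K(z)\le k$. Summing over the $L^T$ colourings and using Jensen's inequality,
\[
\sum_y\ee^{S(z^y)-S(z)}\ge L^T(\ee^2D)^{-\ell T}\ge\ee^{2T}.
\]
By Lemma~\ref{lem:score}, replacing $S$ by $\log w$ loses at most $V(k)+C(kL)^2\log n$ in the exponent. The multiplicity of $(z,y)\mapsto z^y$ loses at most $C(kL)^2$. These losses total at most $T$ when $c$ is small. Hence $M(A)\ge\ee^T\sum_{K(z)\le k}w(z)$. \qed

\subsection{Proof of Theorem~\ref{thm:clustered}}
The hypotheses give $m\asymp n$ and $\sum_vd_v\log d_v=O(n)$, and H\"older's inequality gives $V(xn)\le Cx^{\delta/(1+\delta)}n$. Put $\Kres=\sqrt{n/\log n}$ in (a) and $\Kres=\sqrt n$ in (b).

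\emph{Step 1: reduction to the score.} Inserting $\log x!=x\log x+O(x)$ in \eqref{eq:DL} gives, uniformly in $z$,
\begin{equation}\label{eq:DLS}
-\DL(z)=S(z)-\log\binom{K(K+1)/2+m-1}m+O(n)
\end{equation}
for the homogeneous model. Degree correction adds $\sum_v\log d_v!-\sum_rE_r\log(E_r/n_r)+O(n)$ and the logarithm of the degree prior. Both sums lie between $0$ and $\sum_vd_v\log d_v$. The uniform and histogram priors lie in $[2^{-n-4m},1]$, and the partition-invariant prior is a constant, which we drop. So \eqref{eq:DLS} holds in all cases. Together with Lemma~\ref{lem:score}, this shows that each criterion, $\log w$ or $-\DL$, equals $S+O(n)$ on partitions with $K\le2\Kres$.

\emph{Step 2: pairs of cycles.} A set of $xn$ nodes and its neighbours number at most $2V(xn)\le Cx^{\delta/(1+\delta)}n$. By iteration, a set that has $\Omega(n)$ nodes within bounded distance has itself $\Omega(n)$ nodes. A maximal family of disjoint cycles of length at most $\ell$ meets every such cycle, so it has at least $\tau n$ members for some constant $\tau>0$.

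Let $R=\lceil2/\tau\rceil$. The members with no other member within distance $2R$ have disjoint $R$-neighbourhoods. Each of these has at least $R$ nodes, by connectivity, so there are at most $\tau n/2$ such members. Every other member lies in a \emph{dumbbell}, two disjoint cycles joined by a path, with at most $2\ell+2R$ nodes. The same maximality argument now gives $\Omega(n)$ disjoint dumbbells of this size. Their union $H$ has minimum degree two and $h-u\ge cn$.

\emph{Step 3: lower bounds.} Apply Lemma~\ref{lem:split} to $H$, with $2m/u$ in the role of $D$. For fixed $L$ and $K(z)\le\Kres/(L+1)$ its hypotheses hold for large $n$, since $V(\sqrt n)=o(n)$. By Step 1, some $z^y$ improves the criterion by $cn\log L-Cn$, where $c$ and $C$ do not depend on $L$. Choose $L$ so that this exceeds $n$. Then $z$ is not optimal. In (a) the map $z\mapsto z^y$ has multiplicity $\ee^{o(n)}$, so these $z$ have total posterior probability at most $\ee^{-n+o(n)}$.

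\emph{Step 4: upper bound in (b).} For $K\ge\Kres$ put $L=\lceil K/\Kres\rceil$. Merge the communities in groups of at most $L$ to obtain $\bar z$ with $K(\bar z)\le2\Kres$. The binomial term of \eqref{eq:DLS} at $z$ is at least $m\log(K^2/2m)\ge2m\log L-O(n)$. Lemma~\ref{lem:merge} gives $\DL(z)-\DL(\bar z)\ge n\log L-O(n)$, which is positive once $L$ exceeds a constant.

\emph{Step 5: upper bound in (a).} Each of the following estimates excludes a set of partitions both as modes and in posterior probability. If $K>\sqrt n\log n$, at least $K^2/4$ off-diagonal blocks are empty, so $p(A\mid z)\le\ee^{-cn\log^2n}$. The one-community partition has $w\ge\ee^{-Cn\log n}$, so we may assume $K\le\sqrt n\log n$. Since $V(n^{3/4}\log n)\le n^{1-c}$, Lemma~\ref{lem:small} excludes partitions with $\Kres$ or more communities of at most $n^{1/4}$ nodes.

If $K\ge2\Kres$, a remaining partition has at least $K/2$ communities with more than $n^{1/4}$ nodes. All but $m/n^{1/4}=o(K^2)$ of the blocks between them have $e\le n^{1/4}$ and $N\ge\sqrt n$. By \eqref{eq:stirling}, \eqref{eq:prior} and Lemma~\ref{lem:score}, $\log w(z)\le S(z)+O(n)-cK^2\log n$. With $L$ and $\bar z$ as in Step 4,
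\[
\log w(z)-\log w(\bar z)\le2m\log L+O(n)-cL^2n .
\]
For a given $K$, each $\bar z$ comes from at most $L^n$ partitions. So once $L$ exceeds a constant, $z$ is not a mode and this value of $K$ has posterior probability at most $\ee^{-n}$ among the remaining partitions. \qed

\subsection{Two lemmas on triangles}
Let $G$ be drawn from a block model with at most $k$ communities, of sizes $n_r$, and tie probabilities $\theta_{rs}$. Fix $\tau\in(0,1]$ and put
\[
\Delta_r=\sum_sn_s\theta_{rs},\qquad\theta'_{rs}=\theta_{rs}\,\ee^{-\tau(\Delta_r+\Delta_s)/8},\qquad\Gamma_{rs}=\sqrt{n_rn_s}\,\theta'_{rs},\qquad R=8/\tau .
\]
Then $\sum_sn_s\theta'_{rs}\le R$. The symmetric matrix $\Gamma$ is similar to $(n_s\theta'_{rs})$, so $\|\Gamma\|\le R$. The \emph{weight} of an ordered triple of communities $(r,s,t)$ is $\Gamma_{rs}\Gamma_{st}\Gamma_{tr}$. All triples together have weight $\tr\Gamma^3\le kR^3$.

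For a family $\cC$ of disjoint triangles, let $\mathcal E(\cC)$ be the event that $\cC\subseteq G$ and that its nodes have degree sum at most $C_0T$. This event depends only on dyads that meet $\cC$.

\begin{lemma}[Rank bound]\label{lem:rank}
Take a permutation-invariant set of triples of communities with total weight $W$, and let $t\le T$. Summing over the families of $t$ disjoint triangles whose community triples lie in this set,
\[
\sum_{\cC}\Pb(\mathcal E(\cC))\le\ee^{\tau(C_0+3)T}\,\frac{(W/6)^t}{t!}.
\]
\end{lemma}
\begin{proof}
Let $Y$ count the edges of $G$ that meet $\cC$ but are not edges of $\cC$. It is a sum of independent indicators, it is independent of $\{\cC\subseteq G\}$, and $\E Y\ge\frac12\sum_{v\in\cC}(\Delta_{z_v}-3)$. Since $1-\ee^{-\tau}\ge\tau/2$, we have $\Pb(Y\le C_0T)\le\exp(\tau C_0T-\tau\E Y/2)$. Hence $\Pb(\mathcal E(\cC))$ is at most $\ee^{\tau(C_0+3)T}$ times the product of $\theta'$ over the edges of $\cC$. The sum of this product over single triangles is at most $W/6$.
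\end{proof}

A \emph{pseudoforest} is a graph with at most one cycle in each component. We use two classical facts. A positive symmetric matrix $\Lambda$ has a unique positive vector $x$ for which $(x_u\Lambda_{uv}x_v)$ is doubly stochastic \cite{Sin}. A doubly stochastic matrix of order $q$ has permanent at least $q!/q^q\ge\ee^{-q}$ \cite{Ego,Fal}.

\begin{lemma}[Triangles in a pseudoforest]\label{lem:pseudo}
Suppose that $G$ has at most $N$ nodes, $N\ge2$, and that $0<\theta_{rs}\le1-\zeta$. For an absolute constant $C$,
\[
\Pb(G\text{ is a pseudoforest with at least $t$ triangles})\le\frac{(k/6)^t}{t!}\exp\{Ck\log N\log(N/\zeta)\}.
\]
\end{lemma}
\begin{proof}
Assume $t\ge1$. Delete the edges of $t$ triangles from the pseudoforest. This leaves a graph $F$ and a set $U$ of $3t$ nodes that lie in distinct tree components of $F$. For $u,v\in U$, including $u=v$, put $\Lambda_{uv}=\theta_{z_uz_v}/(1-\theta_{z_uz_v})\le1/\zeta$. The probability in question is at most $\sum_{(F,U)}\Pb(G=F)Z(U)$, where $Z(U)$ sums the product of the edge weights $\Lambda$ over all partitions of $U$ into triangles.

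\emph{From triangles to permutations.} We claim that
\begin{equation}\label{eq:per}
Z(U)\le(\ee N)^k\,\frac{(k/6)^t}{t!}\,\per\Lambda .
\end{equation}
Scaling $\Lambda$ by $x$ multiplies both sides by $\prod x_u^2$, so we may take $\Lambda$ doubly stochastic. By uniqueness, $x$ is constant on communities. The scaled matrix has rank at most $k$ and norm $1$, so $\tr\Lambda^3\le k$.

Let $U$ contain $c_r$ nodes of community $r$. The quantity $6^tt!\,Z(U)$ is a sum over the orderings of $U$, and $(\tr\Lambda^3)^t$ is the same sum over all sequences in $U^{3t}$. A sequence of communities with multiplicities $c_r$ corresponds to $\prod c_r!$ orderings and to $\prod c_r^{c_r}$ sequences. Therefore
\[
6^tt!\,Z(U)\le k^t\prod_r\frac{c_r!}{c_r^{c_r}}\le k^t(\ee N)^k\ee^{-3t},
\]
and the permanent bound gives \eqref{eq:per}.

\emph{From permutations to paths.} Return to the unscaled $\Lambda$, and draw a permutation $\sigma$ of $U$ with probability proportional to $\prod_u\Lambda_{u\sigma(u)}$. Given the community of each $\sigma(u)$, it is uniform. Reveal it by following its cycles. A step into community $r$, when $i$ images remain there, closes a cycle with probability at most $1/i$. So the expected number of cycles is at most $k(1+\log N)$, and permutations with at most $j=2k(1+\log N)$ cycles carry at least half of $\per\Lambda$.

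Cut each cycle of such a permutation at the arc entering its smallest node, and add the resulting paths to $F$. The new simple graph $F'$ satisfies $\Pb(G=F')\ge\zeta^j\,\Pb(G=F)\prod_u\Lambda_{u\sigma(u)}$. Each path lies in a tree component of $F'$, so it is determined by its ends. Thus $F'$ and the list of ordered ends determine $(F,U,\sigma)$. Since $\sum_{F'}\Pb(G=F')\le1$,
\[
\sum_{(F,U)}\Pb(G=F)\per\Lambda\le2\zeta^{-j}(N^2+1)^j .
\]
Combining this with \eqref{eq:per} proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:capacity}}
The \emph{surplus} of a graph is the maximum, over node sets $U$ including the empty set, of the number of edges in $U$ minus $|U|$. It is monotone and superadditive over disjoint node sets, and it changes by at most $1$ when one edge changes. We use two known results.

First, if $f$ is a function of independent Bernoulli$(p_i)$ variables and changes by at most $1$ with each of them, then \cite{War}
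\begin{equation}\label{eq:bern}
\Pb(f\le\E f-x)\le\exp\Big\{-\frac{x^2}{2\sum_ip_i+2x/3}\Big\}.
\end{equation}
Second, take a block model on $s\to\infty$ nodes with finitely many communities of limiting proportions $\pi_r>0$. Suppose that $s\theta$ converges to an irreducible matrix and that the limiting mean matrix has spectral radius above $1$. Then the largest component has $s\sum\pi_r\rho_r+o_p(s)$ nodes and $s\sum\pi_r(1-\rho_r/2)\log\frac1{1-\rho_r}+o_p(s)$ edges, where $\rho_r\in(0,1)$ are the survival probabilities \cite[Theorems 3.1 and 3.5]{BJR}. The second sum exceeds the first, so the expected surplus is $\Omega(s)$.

\emph{Step 1: strong blocks.} Assume $\varepsilon<1/2$. We prove the bound with $\ee^{12\varepsilon T}$, which suffices. Take $\tau=\varepsilon/(C_0+3)$ and put
\[
\eta=\varepsilon/(3R^2),\qquad\beta=\varepsilon/(3R^3),\qquad Q=R^2/\eta^2 .
\]
Call $(r,s)$ \emph{strong} if $\Gamma_{rs}\ge\eta$. We have $\sum_s\Gamma_{rs}^2\le R^2$ and $\Gamma_{rs}^2\le R^2n_r/n_s$. So a community has at most $Q$ strong neighbours, and their sizes are within a factor $Q$ of its own. Triples with a block that is not strong have total weight at most $3\eta\,\mathbf 1^\top\Gamma^2\mathbf 1\le\varepsilon k$. Triples that meet a given set of at most $\beta k$ communities have total weight at most $3R^3\beta k=\varepsilon k$.

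Let $N[r]$ consist of $r$ and its strong neighbours. Call $r$ \emph{supercritical} if the restriction of $\Gamma$ to $N[r]$ has norm above $1+\varepsilon$. Call it \emph{medium} if $B_0T/k<n_r\le n/\sqrt k$, where the constant $B_0\ge1$ is chosen in Step 2.

\emph{Step 2: more than $\beta k$ medium communities are supercritical.} Couple $G$ with a subgraph $G'$ that has tie probabilities $\theta'$. If $r$ is medium and supercritical, then $N[r]$ has $s\ge T^{1/3}$ nodes, and the expected surplus of $G'$ on them is at least $c_1s$, where $c_1>0$ depends only on $(\varepsilon,C_0)$. Otherwise, along a subsequence of counterexamples, the at most $Q+1$ proportions would converge to positive limits and $s\theta'$ would converge. An irreducible part of the limit would have spectral radius at least $1+\varepsilon$, contradicting the result of \cite{BJR}.

A greedy choice gives at least $\beta k/(Q+1)^2$ disjoint sets $N[r]$ of this kind. Each has more than $B_0T/k$ nodes and at most $Q(Q+1)n/\sqrt k=o(n)$ nodes. So some of them have a union $Y$ with $B_1T\le|Y|\le\gamma n$, where $B_1=\beta B_0/(Q+1)^2$.

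Let $\cC$ be a family of $T$ disjoint triangles, and let $Y'$ be $Y$ without the nodes of $\cC$. For large $B_0$, the expected surplus of $G'[Y']$ is at least $c_1|Y|-3RT\ge\frac34c_1|Y|$. If $G$ is thin and $\delta\le c_1/4$, the surplus is at most $2\delta|Y|\le\frac12c_1|Y|$. By \eqref{eq:bern} this has probability at most $\ee^{-c_2B_1T}$, with $c_2>0$ depending only on $(\varepsilon,C_0)$, and it is independent of $\mathcal E(\cC)$. Fix $B_0$ so large that also $c_2B_1\ge3\log R$. Lemma~\ref{lem:rank} with $W\le kR^3$ then gives the bound $\ee^{\varepsilon T}(k/6)^T/T!$.

\emph{Step 3: the remaining case.} Choose $B$ among $B_0Q^i$, $1\le i\le\lceil1/\beta\rceil$, so that at most $\beta k$ communities have size in $(BT/(Qk),\,BT/k]$. Let $X$ be the union of the $k_1$ communities of size at most $BT/k$. Then $|X|\le B'T$, where $B'=B_0Q^{\lceil1/\beta\rceil}$.

Let $W$ be the weight of the triples not contained in $X$. Discard the triples with a block that is not strong. Also discard those that meet a community with size in the interval above, a medium supercritical community, or one of the at most $\sqrt k$ communities larger than $n/\sqrt k$. This removes weight at most $4\varepsilon k$. A strong block cannot cross the interval, so a remaining triple starts at a medium community $r$ outside $X$ that is not supercritical, and it stays in $N[r]$. Hence
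\begin{equation}\label{eq:W}
W\le(1+\varepsilon)^3(k-k_1)+4\varepsilon k,\qquad\text{so}\qquad W+k_1\le\ee^{7\varepsilon}k .
\end{equation}

Now fix $X'\subseteq X$, and suppose that $G[X']$ is thin and has $t$ disjoint triangles. In each cyclic component keep its share of these triangles, or one cycle if it has none, and attach the other nodes by a forest. Keep the tree components whole. This gives a pseudoforest with at least $t$ triangles and at most $B'T$ edges. By thinness, at most $\delta(B'+1)T$ edges were removed.

Delete each edge of $G[X']$ independently with probability $\zeta=\varepsilon/B'$. The result is exactly this pseudoforest with probability at least $\zeta^{\delta(B'+1)T}(1-\zeta)^{B'T}$, which is at least $\ee^{-3\varepsilon T}$ for small $\delta$. Unconditionally, the result is a block model with tie probabilities $(1-\zeta)\theta$. Since $k\log^2T=o(T)$, Lemma~\ref{lem:pseudo} gives
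\[
\Pb(G[X']\text{ is thin and has $t$ disjoint triangles})\le\ee^{4\varepsilon T}(k_1/6)^t/t! .
\]
Finally, divide the $T$ triangles of $G$ into the $t$ that lie inside $X$ and the family $\cC$ of the others. Let $X'$ be $X$ without the nodes of $\cC$, so that $G[X']$ is independent of $\mathcal E(\cC)$. By Lemma~\ref{lem:rank} and \eqref{eq:W}, the probability in the proposition is at most
\[
\ee^{5\varepsilon T}\sum_{t=0}^T\frac{(k_1/6)^t}{t!}\frac{(W/6)^{T-t}}{(T-t)!}\le\ee^{12\varepsilon T}\frac{(k/6)^T}{T!}.\tag*{\qedsymbol}
\]

\subsection{Proof of Theorem~\ref{thm:law}}
Put $\Phi=T\log\big(\ee K_T/(6T)\big)-T/2$. We show that the evidence is about $\ee^\Phi$ times the true probability of $A$ or more, and that partitions with the wrong $K$ contribute less.

\begin{lemma}[Typical networks]\label{lem:typical}
There is $C_0$ such that for every $\delta\in(0,1)$ some $\gamma>0$ has the following property. With probability $1-o(1)$, the network $A$ is $(\delta,\gamma)$-thin and has at most $C_0n$ edges, maximum degree at most $\log n$ and at most $T+\log n$ triangles, and the nodes of $H$ have degree sum at most $C_0T$.
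\end{lemma}
\begin{proof}
Condition on $(z^\star,H)$. The bounds on edges and degrees are Chernoff bounds, and the expected number of triangles outside $H$ is $O(1)$.

The graph $H$ has at most $|U|$ edges in any set $U$. So thinness follows if, for all $0\le j\le\gamma n$, the nodes of $H$ and any $j$ other nodes span at most $x=j+\delta(j+T)$ edges of $A_0$. With $v=j+3T$, the probability that this fails for a given $j$ is at most
\[
\binom nj\Big(\frac{Cv^2}{nx}\Big)^x\le\Big(\frac nv\Big)^j\ee^v\Big(\frac{Cv}{\delta n}\Big)^x\le\big(C_\delta(v/n)^\delta\big)^{j+T}\le2^{-j-T}
\]
for small $\gamma$ and large $n$. Sum over $j$.
\end{proof}

\begin{lemma}[Lower bound on the evidence]\label{lem:lower}
For every $\varepsilon>0$ there is an event $\mathcal H$ of probability $1-o(1)$ such that $M(A')\ge\ee^{\Phi-\varepsilon T}\,\Pb(A=A',\mathcal H)$ for every graph $A'$.
\end{lemma}
\begin{proof}
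Fix $\lambda\in(0,1)$ with $3\log\lambda>-\varepsilon$. Put
\[
k=\lceil K_T\rceil,\qquad k_g=\lceil kT_g/T\rceil,\qquad B=\min\{\log T,(n/T)^{1/4}\},\qquad s=BT/k .
\]
Let $p_g=\kappa_{gg}/n$ and $\rho_g=\lambda/(\nu_gp_g)$, which is below $1$ for large $n$. Class $g$ has its own colours $0,1,\dots,k_g$, with weights $q_i=s/\nu_g$ for $i\ge1$ and $q_0=1-k_gs/\nu_g=1-o(1)$. For a colouring $y$ let $q(y)=\prod_vq_{y_v}$, and define tie probabilities inside class $g$ by
\[
\theta_{uv}=p_g\big(1-\rho_g+\rho_g\mathbf 1\{y_u=y_v\}/q_{y_u}\big).
\]
Between classes keep the true probabilities. This is a block model on the partition $z=(z^\star,y)$. Write $\mathcal L_y(A)$ for its likelihood, and $\mathcal L(A)$ for the likelihood of $A$ under the law of $A_0$ given $z^\star$. If $n_i$ nodes of class $g$ have colour $i$, put $\chi_g=\sum_i(n_i-\nu_gq_i)^2/(\nu_gq_i)$, and let $\chi=\sum_g\chi_g$.

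\emph{Step 1: the random-cluster expansion.} Given $(z^\star,H,A)$, define a law $P'$ on colourings as follows. Open all edges of $H$, and open each other edge of $A$ inside class $g$ with probability $\rho_g$. Give each open cluster that contains a triangle of $H$ a uniform colour in $\{1,\dots,k_g\}$. Give each other cluster a colour drawn from $q$.

In a class with $m_g$ edges, expanding the product over edges gives
\[
\prod_vq_{y_v}\prod_{uv\in A}\frac{\theta_{uv}}{p_g}=\sum_\omega\rho_g^{|\omega|}(1-\rho_g)^{m_g-|\omega|}\prod_Uq_{y_U}^{|U|-|\omega_U|}.
\]
Here $\omega$ ranges over the edge sets on whose clusters $U$ the colouring is constant, and $\omega_U$ is the part of $\omega$ in $U$. Keep only the terms in which $\omega$ contains the triangles of $H$ and their clusters have nonzero colours. A cluster without such a triangle contributes at least $q_{y_U}$. A cluster with $j\ge1$ of them has $|\omega_U|\ge|U|-1+j$, so it contributes at least $k_g^{j-1}$, because $q_{y_U}\le1/k_g$. The product over classes is therefore at least $P'(y)\prod_g(\rho_g^3k_g)^{T_g}$.

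For the non-edges, summing over all dyads of class $g$ gives $\sum(\theta_{uv}-p_g)\le\frac\lambda2(\chi_g+1)$. Also $\sum\theta_{uv}^2\le C(k+\chi_g)$, since $\theta_{uv}\le2/s$ inside a nonzero colour and $\theta_{uv}=O(1/n)$ elsewhere. Using $1-\theta\ge\ee^{-\theta-\theta^2}$, we obtain for $m\le C_0n$
\begin{equation}\label{eq:FK}
q(y)\,\mathcal L_y(A)\ge\ee^{-C(k+\chi)}\,P'(y)\,\mathcal L(A)\prod_g(\rho_g^3k_g)^{T_g}.
\end{equation}

\emph{Step 2: the colours are balanced.} Given only $(z^\star,H)$, the dyads of class $g$ outside $H$ are open independently with probability $\lambda/\nu_g$. The cluster of a node is dominated by a branching process with three ancestors and offspring law $\mathrm{Bin}(\nu_g,\lambda/\nu_g)+3\,\mathrm{Bin}(3T_g,\lambda/\nu_g)$. The offspring mean is $\lambda+o(1)<1$, so the cluster size has a bounded second moment.

Let $T_g\ge1$, and let $X$ be the total size of the clusters that contain triangles of $H$. Given the clusters, each $n_i$ with $i\ge1$ has mean within $X/k_g$ of $s$. Its variance is at most $k_g^{-1}\sum'|U|^2+(s/\nu_g)\sum|U|^2$, where $\sum'$ is restricted to those clusters. By Cauchy--Schwarz, the term of colour $0$ in $\chi_g$ is at most the sum of the others. Since $k_gs\ge BT_g$,
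\[
\E\chi_g\le C\Big(\frac{T_g^2}{k_gs}+\frac{T_g}s+k_g\Big)=o(T).
\]
By Markov's inequality there are $\varepsilon_n\to0$ such that $P'(\chi\le\varepsilon_nT)\ge\frac12$ with probability $1-o(1)$. Let $\mathcal H$ be the event that this holds, that $m\le C_0n$ and that $A$ has at most $T+\log n$ triangles.

\emph{Step 3: the cost of the parameters.} Let $\chi\le\varepsilon_nT$. Then at most $5BT$ nodes have a nonzero colour. Put $x=1/(B^3T)$, so that $nx\to\infty$. Consider a block between two different communities of nonzero colour. It has $\theta=O(1/n)\le x/2$. Integrating the Beta prior over $[x/2,x]$ shows that its evidence is at least $cx^a\ee^{-2xN}$ times its likelihood at $\theta$. There are at most $(k+K^\star)^2/2$ such blocks, with at most $(5BT)^2$ dyads in all. Their total cost in the exponent is at most
\[
\tfrac a2(k+K^\star)^2\log(B^3T)+O(k^2+T/B)=T/2+o(T).
\]
The other $O(k)$ blocks cost $O(k\log n)=o(T)$ by \eqref{eq:stirling}. By \eqref{eq:prior}, $p(z)\ge n^{-Ck}\Pb(z^\star)q(y)$. Each partition arises from $\ee^{o(T)}$ labellings $(z^\star,y)$. Summing \eqref{eq:FK} gives
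\begin{equation}\label{eq:M}
M(A')\ge\ee^{-T/2-o(T)}\prod_g(\rho_g^3k_g)^{T_g}\sum_{z^\star}\Pb(z^\star)\mathcal L(A'),
\end{equation}
where the sum is over those $z^\star$ for which $(z^\star,H,A')$ satisfies $\mathcal H$ for some $H$.

\emph{Step 4: comparison with the true law.} Because $T=o(n)$, any admissible $H\subseteq A'$ has
\[
\Pb(H,A=A'\mid z^\star)=\ee^{o(T)}\mathcal L(A')\prod_g\frac{6^{T_g}T_g!}{(\nu_gp_g)^{3T_g}} .
\]
On $\mathcal H$ there are at most $(T+\log n)^{\log n}=\ee^{o(T)}$ choices of $H$. Since $\rho_g\nu_gp_g=\lambda$, \eqref{eq:M} yields
\[
M(A')\ge\Pb(A=A',\mathcal H)\,\ee^{-T/2-o(T)}\lambda^{3T}\prod_g\frac{(k_g/6)^{T_g}}{T_g!}.
\]
Stirling's formula and $k_g\ge K_TT_g/T$ finish the proof.
\end{proof}

We now prove the theorem. Fix $\eta>0$ and a small $\varepsilon>0$. Let $2\delta\le1$ be the constant of Proposition~\ref{prop:capacity} for $(2C_0,\varepsilon)$, and take $\gamma$ from Lemma~\ref{lem:typical}. Let $\cG$ be the set of $(\delta,\gamma)$-thin graphs that contain $T$ disjoint triangles with degree sum at most $C_0T$. In such a graph, any $o(T)$ nodes span at most $T$ edges. We bound $p(\cG\mid z)=\sum_{A'\in\cG}p(A'\mid z)$.

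\emph{Very many communities.} Suppose $K(z)>\sqrt T\log T$. Pick one node from each of $\lceil\sqrt T\log T\rceil$ communities. Under $p(\cdot\mid z)$ they are tied independently with probability $a/(a+b)$. Hence $p(\cG\mid z)\le\ee^{-cT\log^2T}$, which is negligible because $\Phi\ge-T\log T$.

\emph{The gain from triangles.} Now let $K(z)\le\sqrt T\log T$. Call a community \emph{large} if it has at least $\sqrt T/\log^3T$ nodes, \emph{small} if it has at most $T^{1/4}$, and \emph{intermediate} otherwise. Let there be $xK_T$ large and $yK_T$ intermediate communities. At most $T/\log^2T$ nodes lie outside the large ones, so on $\cG$ the large ones contain at least $T'=\lceil T-T/\log^2T\rceil$ of the triangles. Apply Proposition~\ref{prop:capacity} to their union, with $T'$ in place of $T$ and $k=\max(xK_T,T^{1/3})$. For all tie probabilities $\theta$ in $(0,1)$,
\begin{equation}\label{eq:gain}
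\Pb(\cG\mid z,\theta)\le\exp\{T\log(\ee k/(6T))+\varepsilon T+o(T)\}.
\end{equation}

\emph{The cost of the blocks.} Select $s_r=\lceil\sqrt T/\log^3T\rceil$ nodes from each large community and $s_r=\lceil T^{1/4}\rceil$ from each intermediate one. These are $o(T)$ nodes. If $\mu=\sum_{r<r'}s_rs_{r'}\theta_{rr'}$ exceeds $T\log^2T$, a Chernoff bound gives $\Pb(\cG\mid z,\theta)\le\ee^{-cT\log^2T}$. A Beta$(a,b)$ variable satisfies $\E\,\ee^{-v\theta}\le Cv^{-a}$. Markov's inequality for $\ee^{-\mu/\log^3T}$ therefore bounds the prior probability of $\mu\le T\log^2T$ by
\begin{equation}\label{eq:cost}
\ee^{T/\log T}\prod_{r<r'}\min\Big\{1,\,C\Big(\frac{\log^3T}{s_rs_{r'}}\Big)^a\Big\}\le\exp\Big\{-(1-o(1))\,T\Big(\frac{x^2}2+\frac{y^2}4\Big)+o(T)\Big\}.
\end{equation}

\emph{Conclusion.} The product of \eqref{eq:gain} and \eqref{eq:cost} is, uniformly in $z$,
\[
\exp\Big\{\Phi+T\Big[\log\max(x,T^{1/3}/K_T)+\frac12-(1-o(1))\Big(\frac{x^2}2+\frac{y^2}4\Big)+\varepsilon+o(1)\Big]\Big\}.
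\]
The strictly concave function $\log x+\frac12-\frac{x^2}2-\frac{y^2}4$ attains its maximum $0$ at $(1,0)$. Let $\mathcal B$ be the set of partitions with $K>\sqrt T\log T$, or $|x-1|>\eta$, or $y>\eta$. If $\varepsilon$ is small in terms of $\eta$, then $p(\cG\mid z)\le\ee^{\Phi-2\varepsilon T}$ on $\mathcal B$. By Lemma~\ref{lem:lower},
\[
\E\big[\Pi(\mathcal B\mid A);\ \mathcal H,\ A\in\cG\big]\le\ee^{-\Phi+\varepsilon T}\sum_{z\in\mathcal B}p(z)\,p(\cG\mid z)\le\ee^{-\varepsilon T}.
\]
It remains to count the small communities. With probability $1-o(1)$ the maximum degree is at most $\log n$, and $\log n\le T^{1/10}$. Apply Lemma~\ref{lem:small} with $s=T^{1/4}$ and $k=\sqrt T\log T$. Partitions outside $\mathcal B$ with exactly $j\ge\eta K_T$ small communities have posterior probability at most
\[
\exp\{-cj^2+CjT^{0.45}+CT^{0.6}\log T\}\le\ee^{-cj^2/2}.
\]
Hence $|K/K_T-1|\le3\eta$ outside a set of expected posterior probability $o(1)$. \qed

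\subsection{Proof of Theorem~\ref{thm:prior}}
(a) Let $\cG$ be the set of graphs with at most $C_0n$ edges that contain $T$ disjoint triangles. For large $C_0$, $\Pb(A\in\cG)\to1$. Fix $A'\in\cG$ with $m$ edges. Given $z^\star$, there are at most $2^m$ choices of $H\subseteq A'$, and each has probability at most $\ee^{Cn}T!\,n^{-3T}$. The other edges have probability at most $(C/n)^{m-3T}$. So $\Pb(A=A')\le\ee^{Cn}T!\,n^{-m}$.

There are at least $L^N\ee^{-N-L}$ ways to spread $N$ objects as evenly as possible over $L$ labels. Spread $T$ disjoint triangles of $A'$ in this way, and likewise the other $n-3T$ nodes. Since $L!=\ee^{O(n)}$, this gives at least $\ee^{-Cn}L^{n-2T}$ partitions. Each has community sizes within $4$ of $n/L$ and $m_{\mathrm{in}}\ge3T$. By \eqref{eq:resolve},
\[
\sum_zM(A',z)\ge\ee^{-Cn}L^Tn^{-m}\ge\ee^{-C'n}\frac{L^T}{T!}\,\Pb(A=A').
\]
Under $M$, given $z$ and the block counts, the graph is uniform. Because $\binom Ne(e/N)^e(1-e/N)^{N-e}\ge\ee^{-e}$, this uniform law is at most $\ee^m$ times the block model with $\theta_{rs}=e_{rs}/N_{rs}$. Since $T\asymp n$, the triangles of a graph in $\cG$ have degree sum $O(T)$. Lemma~\ref{lem:rank} with $\tau=1$ then gives $M(\cG,\,K\le k)\le\ee^{Cn}k^T/T!$. Therefore
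\[
\E\big[\Pi(K\le k\mid A);\ A\in\cG\big]\le\ee^{Cn}(k/L)^T,
\]
which tends to zero for $k=cL$ with $c$ small.

(b) The nested model replaces the inverse binomial factor in \eqref{eq:DL} by a hierarchy. Each level partitions the groups below it, with the partition prior of \eqref{eq:DL}. The edge count of each block is then divided among its sub-blocks, uniformly over the possible count vectors. We bound $M(A,z)$ below by a single hierarchy: merge the groups in pairs until their number lies in $(\sqrt n/2,\sqrt n]$, and then merge them all. Put $m_{\mathrm{out}}=m-m_{\mathrm{in}}$.

The partition priors of all levels together are at least $\ee^{-Cn}L^{-n}$. The prior on $m$ and the top division cost a factor $\ee^{O(n)}$. At a pairing level, an off-diagonal block with $e$ edges has $\binom{e+3}3\le4^e$ divisions, so all such blocks cost at most $(4L^2/n)^{m_{\mathrm{out}}}$. The pairing levels have at most $L$ diagonal blocks in all, each with at most $(m+1)^2$ divisions, so these cost $\ee^{O(n)}$. The probability of $A$ given the bottom counts is at least
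\[
\Big(\frac L{2n}\Big)^{2m}\prod_re_{rr}!\ \ge\ \Big(\frac L{2n}\Big)^{2m}\frac{m_{\mathrm{in}}!}{L^{m_{\mathrm{in}}}}\ \ge\ \ee^{-Cn}\Big(\frac Ln\Big)^{2m-m_{\mathrm{in}}},
\]
using $j!\ge n^j\ee^{-n}$. The product of these bounds is $\ee^{-O(n)}L^{m_{\mathrm{in}}-n}n^{-m}$, which is \eqref{eq:resolve}. \qed

\end{document}
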